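# Exact and Rate-Optimal Whittle Index Q-Learning with Finite-Width ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural-Q-Whittle learns the Whittle indices of a restless arm by coupling a neural Q-function with a slower index update. Xiong and Li bounded its error after $k$ iterations by $\mathcal O(k^{-2/3})$ plus approximation terms that do not decay with $k$. We prove an $\mathcal O(1/k)$ last-iterate bound with no approximation term. It holds on an event of arbitrarily high probability, without projection, for ReLU networks of any fixed depth and any width above a threshold independent of $k$. For the original updates we use one drift condition, which we show can fail. With a soft target network, that condition is unnecessary: the bound holds for every unichain arm with a uniquely defined index, even under adaptive exploration. Under a fixed behavior policy, the leading term of the index error is then independent of the network. For well-conditioned arms it matches a minimax lower bound in the sample size, the number of states and the confidence level.

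## 1 Introduction

In a restless multi-armed bandit (RMAB), a controller shares a limited number of activations among Markovian arms. Whittle's policy [1] ranks the arms by an index of their current states. When the dynamics are unknown, the indices must be learned. Avrachenkov and Borkar [2] did so by combining tabular Q-learning with a slower index update.

Xiong and Li [3] replaced the table by a two-layer ReLU network of width $m$ and called the method Neural-Q-Whittle. Their Theorem 1 bounds a weighted mean-square error by
$$\mathcal O(k^{-2})+\mathcal O(k^{-2/3})+\text{(representation error)}+\text{(linearization error)}.$$
The last two terms persist as $k\to\infty$, so the theorem does not show that any given network learns the index.

Later work improved the rate in related problems. For two-timescale stochastic approximation (2TSA), $\mathcal O(1/k)$ is known for Lipschitz, contractive maps [4, 5]. A ReLU semi-gradient is discontinuous and has a continuum of roots, so these results do not apply. For discounted neural Q-learning, Ke, Wen and Zhang [6] obtained $\tilde{\mathcal O}(1/k)$, but with smooth activations, a projection, and a residual of order $m^{-1/2}$. For deep Whittle index learning with a target network, Robledo et al. [7] proved local stability. This leaves the following question.

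> *Can a single finite ReLU network, trained without projection along one trajectory, learn the exact Whittle index at the statistically optimal rate?*

We show that it can. Our contributions are as follows.

- **No error floor.** For the updates of [3], with retuned stepsizes and under a function-space form of their first drift inequality, the weights, the Q-function and the index all converge at rate $\mathcal O(1/k)$. The result covers deep networks, which [3] left open.
- **No stability hypothesis.** The drift inequality can fail. With a soft target network we obtain the same rate without it, and without a contraction assumption. Adaptive behavior policies, including $\varepsilon$-greedy, are allowed.
- **An optimal leading term.** With a target network and a fixed behavior policy, the features, depth and width affect only the burn-in and an $\mathcal O(k^{-2})$ term of the index error. We prove a matching lower bound.

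## 2 Preliminaries

**RMAB.** Whittle's relaxation decouples the arms by paying a subsidy $\lambda$ for passivity, so we consider one arm. It has $S$ states, actions $a\in\{0,1\}$, transition kernel $P$, and rewards $|r|\le1$. We write $z=(x,a)$ for its $n=2S$ state-action pairs. As in [3], the arm is unichain: every deterministic stationary policy has one recurrent class.

For $q\in\mathbb R^n$, let $I(q)$ be the average of its entries and $\operatorname{sp}(q)=\max q-\min q$. Unmarked norms are Euclidean or spectral, and $\iota_z$ is a coordinate vector.

**Whittle Index Policy.** Define
$$(\mathcal T_\lambda q)(x,a)=r(x,a)+(1-a)\lambda+\sum_{x'}P(x'|x,a)\max_{a'}q(x',a'),\qquad F_\lambda q=\mathcal T_\lambda q-I(q)\mathbf 1 .$$
The map $F_\lambda$ has a unique fixed point $Q^\lambda$ (Appendix B). Fix a state $s$. Its Whittle index is the zero of the action gap
$$g(\lambda)=Q^\lambda(s,1)-Q^\lambda(s,0).$$

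**Assumption 1.** The function $g$ has exactly one zero $\lambda^*$. We write $Q^*=Q^{\lambda^*}$.

For a randomized stationary policy $\pi$, let $P^\pi(z,(x',a'))=P(x'|z)\pi(a'|x')$. Two constants describe the conditioning of the arm.

**Lemma 1.** *There are $L\ge1$ and $c\in(0,1]$ such that, for all $e\in\mathbb R^n$, all $\pi$ and all $\lambda\ne\lambda^*$,*
$$\operatorname{sp}(e)\le L\operatorname{sp}(e-P^\pi e),\qquad c\le-\frac{g(\lambda)}{\lambda-\lambda^*}\le L .$$
*Moreover,*
$$\operatorname{sp}(q-Q^\lambda)\le L\operatorname{sp}(\mathcal T_\lambda q-q),\quad \operatorname{sp}(Q^\lambda-Q^{\lambda'})\le L|\lambda-\lambda'|,\quad |I(Q^\lambda-Q^{\lambda'})|\le|\lambda-\lambda'|,$$
*and $|\lambda^*|+\|Q^*\|_\infty\le C_{\rm a}$.*

Here and below, $C_{\rm a}$ denotes a quantity bounded by a universal polynomial in $L$ and $1/c$. Under the span contraction with factor $\kappa<1$ assumed in [3], one may take $L=1/(1-\kappa)$. We do not need that assumption.

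## 3 Neural Q-Learning for Whittle Index

Each pair $z$ has a feature vector $\phi(z)\in\mathbb R^d$ with $\|\phi(z)\|\le1$.

**Assumption 2.** The feature vectors of any two distinct pairs are linearly independent.

This allows $d$ to be as small as $2$. With $\sigma(t)=\max(t,0)$, a network with $H$ hidden layers of width $m$ is
$$\chi^0=\phi(z),\qquad h^l=W^l\chi^{l-1},\qquad \chi^l=m^{-1/2}\sigma(h^l),\qquad f(\theta;z)=b^\top\chi^H .$$
The signs $b\in\{\pm1\}^m$ are uniform and frozen, and $\theta=(W^1,\dots,W^H)$ is trained. The initial value $\theta_{\rm in}$ has independent entries, $\mathcal N(0,1/d)$ in $W^1$ and $\mathcal N(0,2)$ in the other layers. The case $H=1$ is the network of [3]. We write $f(\theta)\in\mathbb R^n$ for the output vector and $J(\theta)$ for its Jacobian, computed with $\sigma'(0)=0$.

**Algorithm 1.** Start the counter at $k_0$, with $\theta_{k_0}=\bar\theta_{k_0}=\theta_{\rm in}$ and $\lambda_{k_0}=0$. Put $Q_k=f(\theta_k)$, $\bar Q_k=f(\bar\theta_k)$ and $(\alpha_k,\beta_k,\eta_k)=(\alpha,\beta,\eta)/k$. After observing $Z_k=(S_k,A_k)$ and $S_{k+1}$, set
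$$
\begin{aligned}
\Delta_k&=r(Z_k)+(1-A_k)\lambda_k+\max_a\bar Q_k(S_{k+1},a)-I(\bar Q_k)-Q_k(Z_k),\\
\theta_{k+1}&=\theta_k+\alpha_k\Delta_k\nabla_\theta f(\theta_k;Z_k),\\
\lambda_{k+1}&=\lambda_k+\eta_k\big(\bar Q_k(s,1)-\bar Q_k(s,0)\big).
\end{aligned}\tag{1}
$$
There are two versions.

- The **plain version** sets $\bar\theta_{k+1}=\theta_{k+1}$. These are the updates of [3].
- The **target version** sets $\bar\theta_{k+1}=\bar\theta_k+\beta_k(\theta_k-\bar\theta_k)$, the soft update of [8].

| Work | Network | Projection | Rate | Floor in the bound | Whittle index |
|---|---|---|---|---|---|
| Xu and Gu [9] | deep ReLU | yes | $\tilde{\mathcal O}(k^{-1/2})$ | yes | no |
| Ke et al. [6] | deep, smooth | yes | $\tilde{\mathcal O}(1/k)$ | yes | no |
| Contractive 2TSA [4, 5] | none | no | $\mathcal O(1/k)$ | no | no |
| Xiong and Li [3] | two-layer ReLU | no | $\mathcal O(k^{-2/3})$ | yes | yes |
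| **This work** | deep ReLU | no | $\mathcal O(1/k)$ | no | yes |

**Remark 1.** The index stepsizes in [3] are proportional to $k^{-4/3}$. They are summable, which limits how far the index can move. We instead separate the timescales by constant ratios, as in [4, 5].

## 4 Finite-Time Analysis

### 4.1 A Stochastic Approximation Formulation

Let $\mathcal F_k$ be the history through $Z_k$, including the initialization. Given $\mathcal F_k$, the state $S_{k+1}$ has law $P(\cdot|Z_k)$. Actions may depend on the whole history.

**Assumption 3.** There is an integer $\tau$ such that $\Pr(z\in\{Z_{k+1},\dots,Z_{k+\tau}\}\mid\mathcal F_k)\ge1/2$ for all $k$ and $z$.

This holds for $\varepsilon$-greedy exploration of any communicating arm. It also holds in the setting analyzed in [3], where a **fixed policy** makes $Z_k$ an irreducible Markov chain. In that case we write $\mu$ for the stationary law and $D=\operatorname{diag}(\mu)$. Mean return times are at most $2\tau$, so $\mu_{\min}\ge1/(2\tau)$.

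Put $J_k=J(\theta_k)$, $E_k=\iota_{Z_k}\iota_{Z_k}^\top$, $Y_k=F_{\lambda_k}\bar Q_k$ and $u_k=Y_k-Q_k$. Then
$$\theta_{k+1}=\theta_k+\alpha_kJ_k^\top(E_ku_k+\xi_k\iota_{Z_k}),\tag{2}$$
where $\xi_k=\max_a\bar Q_k(S_{k+1},a)-\mathbb E[\max_a\bar Q_k(S_{k+1},a)\mid\mathcal F_k]$.

For the plain version only, we need the following condition.

**Condition (M).** The policy is fixed, and there is $\mu_1>0$ such that, for all $q$ and $\lambda$,
$$(q-Q^\lambda)^\top D(F_\lambda q-q)\le-\mu_1\|q-Q^\lambda\|^2 .$$

This is the first inequality of [3, Lemma 4], written in function space and centered at the root belonging to $\lambda$. We treat it as a hypothesis because it can fail (Section 5).

### 4.2 Main Results

For an event $\mathcal G$, write $\|X\|_{p,\mathcal G}=(\mathbb E[|X|^p\mathbb 1_{\mathcal G}])^{1/p}$. Let $\nu>0$ be the lower bound on the tangent kernel's eigenvalues supplied by Lemma 2 below.

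**Theorem 1.** *Let Assumptions 1–3 hold, and fix $H\ge1$ and $\delta\in(0,1)$. For the plain version, also assume (M). Set $\eta=2/c$. There are constants $\alpha,\beta,k_0,m_0,C_\star$ such that, for every $m\ge m_0$, there is an event $\mathcal G$ of probability at least $1-\delta$ with the following properties.*

*(a) On $\mathcal G$, the weights converge to a random point $\theta^*$ with $f(\theta^*)=Q^*$. For all $k\ge k_0$ and $p\ge2$,*
$$\Big\|\,\|\theta_k-\theta^*\|+\|Q_k-Q^*\|+|\lambda_k-\lambda^*|\,\Big\|_{p,\mathcal G}^2\le\frac{C_\star p}{k}.$$

*(b) For the target version under a fixed policy, for all $k\ge k_0$ and $p\ge2$,*
$$\Big\|\,\|\bar Q_k-Q^*\|_\infty+|\lambda_k-\lambda^*|\,\Big\|_{p,\mathcal G}^2\le C_{\rm a}\frac{p+\log S}{\mu_{\min}k}+\frac{C_\star p}{k^2}.$$

*For $H=1$, all constants are polynomial in $S,d,L,1/c,\tau,1/\nu,\log(1/\delta)$ and, for the plain version, $1/\mu_1$.*

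The quantity bounded in [3, Theorem 1] is
$$M_k=\frac{\eta_k}{\alpha_k}\|\theta_k-\theta^*\|^2+|\lambda_k-y(\theta_k)|^2,\qquad y(\theta)=(\mathcal T_0f(\theta))(s,1)-(\mathcal T_0f(\theta))(s,0).$$
Since $y(\theta^*)=\lambda^*$, we have $|y(\theta_k)-\lambda^*|\le2\|Q_k-Q^*\|$. Part (a) with $p=2$ therefore gives $\mathbb E[M_k\mathbb 1_{\mathcal G}]=\mathcal O(1/k)$, with no additive term.

Suppose Assumption 1 holds at every state, with a common $c$. Run one copy of the target version per state on the same fixed-policy trajectory, each with failure probability $\delta/(2S)$. Apply Markov's inequality to (b) with $p=2+\log(2S/\delta)$. For each $k\geq k_0$, with probability at least $1-\delta$,
$$\max_s|\lambda_k(s)-\lambda^*(s)|^2\le C_{\rm a}\frac{\log(2S/\delta)}{\mu_{\min}k}+\mathcal O(k^{-2}).\tag{3}$$
The next theorem, proved in Section 5, matches the leading term.

**Theorem 2.** *Let $S$ be even, $\delta\le1/4$ and $k\ge6S\log(S/\delta)$. There is a family of arms with $L\le2$, with $c\ge1/2$ at every state, and with $\mu_{\min}\ge1/(3S)$ under uniform actions, that has the following property. For every estimator based on $k$ such transitions, on some arm of the family,*
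$$\Pr\Big(\max_s|\hat\lambda(s)-\lambda^*(s)|^2\ge\frac{S\log(S/\delta)}{12k}\Big)>\delta .$$

**Remark 2.** An exceptional event is unavoidable. If the features lie in an open half-space, then with positive probability every first-layer unit is inactive on every input, and nothing is learned. Theorem 1 also has two limitations. The stepsize constants require bounds on the problem parameters. The threshold $m_0$ grows with $S$, so the theorem does not cover networks too small to represent $Q^*$.

### 4.3 Proof Sketch

Comparing $f(\theta_k)$ with its linearization at $\theta_{\rm in}$ costs a fixed amount, which produces an error floor. We linearize only increments. The resulting error is proportional to the current error and can be absorbed. Complete proofs are in the appendices.

#### Step 1: A Kernel Recursion with Relative Error

**Lemma 2.** *Let $J=J(\theta_{\rm in})$ and $K=JJ^\top$. There are $\nu>0$, depending only on the features and $H$, and $G=\mathcal O_H(\sqrt{n\log(2n/\delta)})$ with the following property. For all $R\ge1$ and $\rho\in(0,1]$ there is $m_0$ such that, for $m\ge m_0$ and with probability at least $1-\delta/3$:*

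1. *$\|J\|\le G$, $\|f(\theta_{\rm in})\|\le G$ and $K\succeq\nu\,\mathrm{Id}$.*
2. *For all $\theta,\theta'$ within distance $R$ of $\theta_{\rm in}$,*
$$\|J(\theta)-J\|\le\rho,\qquad\|f(\theta)-f(\theta')-J(\theta-\theta')\|\le\rho\|\theta-\theta'\|.\tag{4}$$

*For $H=1$, $m_0$ is polynomial in $n,d,R,1/\rho,1/\nu,\log(1/\delta)$.*

Let $\mathcal E_k=\|Q_k-Q^*\|+\|\bar Q_k-Q^*\|+|\lambda_k-\lambda^*|$. Fix $B\ge1$ and an integer $\alpha\ge2$. Define recursively
$$\zeta_k=\mathbb 1\{k<T\}\,\xi_kJ_k^\top\iota_{Z_k},\qquad U_{k+1}=(1-\alpha_k)U_k+\alpha_k\zeta_k,\qquad U_{k_0}=0,$$
where $T$ is the first $k$ at which
$$\mathcal E_k>B(k_0/k)^{1/4}\quad\text{or}\quad\|U_k\|>(k_0/k)^{1/4}.$$
Set $T=k_0$ if the event of Lemma 2 fails. The averaged noise $U_k$ is a device from [10, 5], which we apply in weight space.

We use two further kinds of constants, whose values may change from line to line.

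- $C$ depends only on $n,L,c,\tau,\nu,G$ and, for the plain version, $\mu_1$.
- $C'$ may also depend on $\alpha$ and $B$.

Neither depends on $\rho$, $k_0$ or $m$. We always take $k_0\ge C'$, so that the stepsizes are small.

For a finite horizon $N$, put $[v]=\max_{k_0\le k\le N}k\|v_k\|$, and define $[v]_\infty$ likewise. For the driving terms of a recursion, the maximum is over $k<N$. We write $o_k$ for any sequence with
$$[o]\le C'\mathcal R,\qquad \mathcal R:=\rho([\mathcal E]+[U])+N^{1/4}.$$
Let $\mathcal G_0$ be the intersection of the event of Lemma 2 with the visit-frequency event of Lemma 7 (Appendix E).

**Lemma 3.** *For a suitable $R=C'$, we have $\|\zeta_k\|\le CB$ for all $k$. On $\mathcal G_0$, for $N\le T$, there are diagonal matrices $D_k$ with entries in $[1/(8\tau),1]$ and vectors $\hat Q_k=Q_k+o_k$ such that $\hat Q_{k_0}=Q_{k_0}$ and*
$$\hat Q_{k+1}=\hat Q_k+\alpha_k(KD_ku_k+J\zeta_k+o_k).\tag{5}$$
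*Under a fixed policy one may take $D_k=D$. In the target version,*
$$\bar Q_{k+1}=\bar Q_k+\beta_k(F_{\lambda_k}\bar Q_k-\bar Q_k-u_k+o_k).\tag{6}$$

#### Step 2: Pathwise Stability

The next lemma is deterministic and does not involve the network.

**Lemma 4.** *There is $\beta$ with $2\le\beta\le C_{\rm a}$ such that the following holds for $k_0\ge\max(2\beta,\eta L)$. If $\lambda_k$ follows (1) and*
$$\bar Q_{k+1}=\bar Q_k+\beta_k(F_{\lambda_k}\bar Q_k-\bar Q_k+w_k+\Xi_{k+1}-\Xi_k),$$
*then*
$$[\bar Q-Q^*]_\infty+[\lambda-\lambda^*]\le C_{\rm a}\Big(k_0\mathcal E_{k_0}+[w]_\infty+\max_{k\le N}\|\Xi_k\|_\infty\Big).$$

**Lemma 5.** *There is a constant $C_0\ge1$ of type $C$ such that, if $\alpha\ge C$ and $\rho\le1/C'$, then on $\mathcal G_0$, for $N\le T$ and in both versions,*
$$[\mathcal E]\le C_0\big(k_0+[U]+\sqrt N\big).$$

#### Step 3: Removing the Stopping Time and the Kernel

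The term $[U]$ is of order $\sqrt N$, and $C_0$ does not depend on $B$. Taking $B=4C_0$ therefore gives $T=\infty$ with high probability, which proves (a).

For (b), we solve (5) for $u_k$ and substitute into (6), as in Polyak–Juditsky averaging [11]. The noise reaching the target network is $(KD)^{-1}J\zeta_k\approx D^{-1}\xi_k\iota_{Z_k}$, in which the kernel has cancelled.

## 5 Examples

**Condition (M) can hold.** Suppose that next states and actions are uniform. Then $D=\mathrm{Id}/n$ and $P^\pi=\mathbf 1\psi^\top$, where $\psi$ is a probability vector with $|\psi(z)-1/n|\le1/n$. Writing $e^\perp=e-I(e)\mathbf 1$,
$$e^\top D(P^\pi e-I(e)\mathbf 1-e)\le|I(e)|\frac{\|e^\perp\|}{\sqrt n}-\frac{\|e\|^2}n\le-\frac{\|e\|^2}{2n}.$$
By identity (7) in Appendix B, (M) holds for this arm and all nearby arms.

**Condition (M) can fail.** Let $K^\infty_{zz'}=\phi(z)^\top\phi(z')\,(\pi-\angle(\phi(z),\phi(z')))/(2\pi)$ be the limit of $K$ for $H=1$.

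**Proposition 1.** *There are a two-state arm with i.i.d. states and linearly independent features for which (M) fails under uniform actions. For all $\alpha,\eta>0$, almost every trajectory of the plain version's infinite-width mean flow*
$$\dot q=\alpha K^\infty D(F_\lambda q-q),\qquad\dot\lambda=\eta\,(q(s,1)-q(s,0))$$
*is unbounded.*

*Proof.* Let $r=0$ and $P(2|z)=w$ for all $z$, so that $g(\lambda)=-\lambda$ at both states. Where the greedy policy $\pi$ is unique, write $P^\pi=\mathbf 1\psi^\top$ and $A=D(P^\pi-\mathbf 1\mathbf 1^\top/4-\mathrm{Id})$. The divergence of the vector field is $\alpha$ times
$$\operatorname{tr}(K^\infty A)=(\psi-\mathbf 1/4)^\top K^\infty\mu-\sum_z\mu_zK^\infty_{zz}.$$

First take $w=0$ and action-independent features. Give them norm $1/12$ at state 1 and norm $1$ at state 2, at an angle of $120^\circ$. The kernel equals $1/288$ within state 1 and $-1/144$ between the states. The trace is then $1/576$ for every $\pi$. By continuity, it stays uniformly positive for small $w>0$ and nearby linearly independent features in $\mathbb R^4$.

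Differentiating (M) at $Q^\lambda$ with $\lambda\ne0$ would give $A+A^\top\prec0$, hence a nonpositive trace. So (M) fails.

The field is globally Lipschitz, so by Liouville's formula its flow expands volume exponentially. The points whose forward orbits stay in a given closed ball form a compact, forward-invariant set. That set must have volume zero. ∎

**Proof of Theorem 2.** Let $r(x,a)=v(x)$, where $v=1$ on half of the states and $v=-1$ on the rest. The initial state is uniform. Put $h^2=S\log(S/\delta)/(3k)$, so that $h\le1/4$. In arm $0$, all transitions are uniform. Arm $i\in\{1,\dots,S\}$ differs only in that $P(x|i,1)=(1+hv(x))/S$. Any two transition rows are within total variation $h/2$, so $L\le2$. Also $\mu_{\min}\ge(1-h)/(2S)\ge1/(3S)$.

Every action gap equals $-\lambda$, except at state $i$ of arm $i$. There the gap is $u-\lambda$, where the Bellman equation gives
$$u=h+\frac hSv(i)\big(\max(\lambda,u)-\max(\lambda,0)\big).$$
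Since $h/S\le1/8$, the solution $u$ is unique and $2/7$-Lipschitz in $\lambda$. It equals $h$ at $\lambda=h$. Thus $c\ge1/2$, and the index vectors are $0,h\iota_1,\dots,h\iota_S$.

Let $\mathbb P_i$ be the law of the data under arm $i$. The pair $(i,1)$ is visited at most $k/S$ times in expectation, and each visit contributes at most $h^2$ to the relative entropy. Hence $\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\le\frac13\log(S/\delta)$.

Let $\mathcal A_i$ be the event that the estimate is at sup-distance less than $h/2$ from the index vector of arm $i$. These events are disjoint. Suppose $\mathbb P_i(\mathcal A_i)\ge1-\delta$ for all $i\ge0$. Then some $i\ge1$ has $\mathbb P_0(\mathcal A_i)\le\delta/S$, and data processing gives
$$\mathrm{KL}(\mathbb P_i\|\mathbb P_0)\ge(1-\delta)\log(S/\delta)-\log2\ge\tfrac5{12}\log(S/\delta).$$
This is a contradiction. ∎

## 6 Conclusion

A sufficiently wide ReLU network of any fixed depth learns the exact Whittle index at rate $\mathcal O(1/k)$, without projection. A soft target network removes the need for a drift hypothesis and, under a fixed policy, removes the network from the leading error term. The optimal dependence on $L$ and $c$, and the smallest sufficient width, remain open.

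## Appendix A. Related Work

**Neural temporal-difference learning.** Projection-free policy evaluation with one hidden layer is analyzed in [12], with a width that depends on the desired accuracy. It is also analyzed in [13], for smooth networks initialized close enough to an exact solution. Neither treats control or index learning. Lemma 2 is a standard wide-network estimate in the style of [14, 15], proved here for completeness.

**Target networks.** Their stabilizing effect on linear models is studied in [16, 17, 18]. In particular, Che et al. [17] identified the benefit of combining them with over-parameterization, which is the mechanism behind our target version.

**Average-reward stochastic approximation.** Kar et al. [19] prove an $\mathcal O(1/k)$ rate for synchronous tabular relative Q-learning. They obtain contraction over a window from nonexpansiveness and an error bound. Lemma 4 adapts their argument to a moving subsidy.

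## Appendix B. Properties of the Whittle Index: Proof of Lemma 1

A difference of two maxima lies between the smallest and the largest coordinatewise difference. Hence, for any $q,q'$, there is a randomized $\pi$ with
$$\mathcal T_\lambda q-\mathcal T_\lambda q'=P^\pi(q-q').\tag{7}$$
In particular, $\mathcal T_\lambda$ is nonexpansive in the span and in the sup norm.

Every $P^\pi$ is unichain, because two disjoint closed sets of states would remain closed under a deterministic selection from $\pi$. If $e-P^\pi e$ is constant, averaging against the stationary law shows that the constant is zero. Then $e$ is harmonic, and hence constant. So $\mathrm{Id}-P^\pi$ is injective modulo constants, and compactness of the policy set gives $L$.

A fixed point $Q^\lambda$ exists by the unichain optimality equation [21, Section 8.4]. The bound on $\operatorname{sp}(q-Q^\lambda)$ follows from (7). For $e=Q^\lambda-Q^{\lambda'}$, (7) gives
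$$e-P^\pi e+I(e)\mathbf 1=(\lambda-\lambda')\mathbb 1_{\{a=0\}}.$$
Taking the span and the stationary average proves the two Lipschitz bounds. The case $\lambda=\lambda'$ proves uniqueness. It also follows that $g$ is $L$-Lipschitz.

For deterministic $\pi$, the system $q=r+\lambda\mathbb 1_{\{a=0\}}+P^\pi q-I(q)\mathbf 1$ likewise has a unique solution, which is affine in $\lambda$. This solution equals $Q^\lambda$ on the interval of $\lambda$ where $\pi$ is greedy for it. These finitely many intervals cover $\mathbb R$, so $g$ is piecewise affine.

For the two constant policies, $P^\pi\mathbb 1_{\{a=0\}}$ is constant, so every action gap has slope $-1$. These policies are therefore greedy for large $|\lambda|$, and $g$ has slope $-1$ on both unbounded pieces. A continuous function with finitely many affine pieces, these end slopes and a single zero satisfies $-g(\lambda)/(\lambda-\lambda^*)\ge c$ for some $c>0$.

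Finally, $\operatorname{sp}(Q^0)\le L\operatorname{sp}(r)\le2L$, and $|I(Q^0)|\le1$ because it is the optimal gain. Thus $|\lambda^*|\le2L/c$, and the Lipschitz bounds control $Q^*$. ∎

## Appendix C. Proofs of the Lemmas for Steps 1 and 2

### C.1 Proof of Lemma 2

*The kernel.* Given the earlier layers, the vectors $(h^l_j(z))_z$, $j\le m$, are i.i.d. centered Gaussians. Their covariance is a fixed multiple of the Gram matrix of the $\chi^{l-1}(z)$. By induction and Chebyshev's inequality, the Gram matrix of the $\chi^l(z)$ converges in probability to
$$\Gamma^l_{zz'}=\mathbb E[\sigma(X_z)\sigma(X_{z'})],$$
where $X$ is centered Gaussian with covariance proportional to $\Gamma^{l-1}$, and $\Gamma^0$ is the Gram matrix of the features.

The positive parts of a nondegenerate Gaussian pair are not proportional. By Assumption 2 and induction, all $2\times2$ principal minors of every $\Gamma^l$ are therefore positive.

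The matrix $K$ dominates the contribution of $W^H$. That contribution converges in probability to $\Gamma^{H-1}_{zz'}\Pr(X_z>0,X_{z'}>0)$, with $X\sim\mathcal N(0,\Gamma^{H-1})$. By [14, Theorem 3.1], such a matrix is positive definite whenever $\Gamma^{H-1}$ is the Gram matrix of pairwise nonparallel vectors. Let $2\nu$ be its least eigenvalue.

*Bounds at initialization.* Let $\Lambda^l=\operatorname{diag}(\mathbb 1\{h^l>0\})$. Then
$$\nabla_{W^l}f=\Lambda^lv^l(\chi^{l-1})^\top,\qquad v^H=m^{-1/2}b,\qquad v^l=m^{-1/2}(W^{l+1})^\top\Lambda^{l+1}v^{l+1}.$$
With probability tending to one, the following hold for all inputs and layers.

1. $\|\chi^1\|\le2$, and $\|W^l\|\le4\sqrt m$ for $l\ge2$. Hence $\|\chi^l\|$ and $\|v^l\|$ are $\mathcal O_H(1)$.
2. Only $\mathcal O(m^{2/3})$ coordinates of $h^l$ lie in $[-m^{-1/3},m^{-1/3}]$. This follows from Hoeffding's inequality, since the conditional variances have positive limits.
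3. $\|v^l\|_\infty=\mathcal O(\sqrt{\log m/m})$. Indeed, given the weights, $v^l$ is a matrix of bounded norm applied to $b/\sqrt m$, so Hoeffding's inequality applies to each coordinate.

Item 1 bounds $\|J\|$. Hoeffding's inequality in $b$ gives $\|f(\theta_{\rm in})\|\le G$, outside a further event of probability $\delta/6$.

*Perturbation.* Let tildes denote quantities at a point within distance $R\le\sqrt m$ of $\theta_{\rm in}$. Forward induction gives $\|\tilde h^l-h^l\|=\mathcal O(R)$ and $\|\tilde\chi^l-\chi^l\|=\mathcal O(R/\sqrt m)$. By item 2, only $\mathcal O(R^2m^{2/3})$ units change activation. By item 3,
$$\|(\tilde\Lambda^l-\Lambda^l)v^l\|=\mathcal O(Rm^{-1/6}\sqrt{\log m}).$$
Backward induction gives the same bound for $\|\tilde\Lambda^l\tilde v^l-\Lambda^lv^l\|$, and hence for $\|J(\theta)-J\|$. This is at most $\rho$ for large $m$.

For absolutely continuous $h$, we have $(\sigma\circ h)'=\mathbb 1\{h>0\}h'$ almost everywhere. So the chain rule holds almost everywhere along any segment, and integration gives the second inequality in (4).

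For $H=1$, item 3 is deterministic and $\|\phi(z)\|^2\ge4\nu$. The other events concern averages of independent bounded or squared Gaussian variables. Exponential concentration gives the polynomial bound on $m_0$. ∎

### C.2 Proof of Lemma 3

*The iterates stay in a ball.* Put $\vartheta_k=\theta_k-U_k$. For $k<T$, (2) gives
$$\vartheta_{k+1}-\vartheta_k=\alpha_k(J_k^\top E_ku_k+U_k).$$
We have $\|u_k\|\le C\mathcal E_k$ and $|\xi_k|\le\operatorname{sp}(\bar Q_k)\le CB$. While $\theta_k$ is in the ball of Lemma 2, $\|J_k\|\le G+1$. Hence $\|\zeta_k\|\le CB$ and $\|U_{k+1}\|\le2$. Also, for a constant $C_1$ of type $C$,
$$\|\vartheta_{k+1}-\vartheta_k\|\le C_1\alpha_k(\mathcal E_k+\|U_k\|)\le2C_1\alpha Bk_0^{1/4}k^{-5/4}.\tag{8}$$
The right side sums to at most $10C_1\alpha B$. Take $R=10C_1\alpha B+2$. By induction and convexity, $\vartheta_k$, $\theta_k$ and $\bar\theta_k$ lie in the ball for all $k\le T$.

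*Linearizing the increments.* Let $\tilde Q_k=f(\vartheta_k)+JU_k$. By (4), $\|\tilde Q_k-Q_k\|\le\rho\|U_k\|$. By (4) and (8),
$$\tilde Q_{k+1}-\tilde Q_k=J(\theta_{k+1}-\theta_k)+\alpha_ko_k=\alpha_k(KE_ku_k+J\zeta_k+o_k).$$

*Averaging the visits.* Use the blocks of Lemma 7. Let $\underline k$ be the start of the block containing $k$, and let $D_k$ be the average of $E_j$ over that block. The argument is pathwise, so $D_k$ need not be adapted. Put
$$\Phi_k=\alpha_{\underline k}K\sum_{j=\underline k}^{k-1}(E_j-D_j)u_{\underline k},\qquad \hat Q_k=\tilde Q_k-\Phi_k .$$
Then $\|\Phi_k\|\le C'k^{-3/4}$, so $\hat Q_k=Q_k+o_k$. The sum over a full block vanishes, so $\Phi_{k+1}-\Phi_k=\alpha_{\underline k}K(E_k-D_k)u_{\underline k}$ holds at block boundaries too.

Before $T$, one step changes $Q_k$, $\bar Q_k$ and $\lambda_k$ by at most $C'/k$. Hence $\|\alpha_ku_k-\alpha_{\underline k}u_{\underline k}\|\le C'\alpha_kk^{-3/4}$, which proves (5). Under a fixed policy, $\|D_k-D\|\le\rho$, so $K(D_k-D)u_k=o_k$.

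*The target network.* By (8),
$$\|\vartheta_{k+1}-\bar\theta_{k+1}\|\le(1-\beta_k)\|\vartheta_k-\bar\theta_k\|+C'(\mathcal E_k+\|U_k\|)/k .$$
Lemma 6 gives $[\theta-\bar\theta]\le C'([\mathcal E]+[U])$. Two applications of (4) give
$$\|\bar Q_{k+1}-\bar Q_k-\beta_k(Q_k-\bar Q_k)\|\le2\rho\beta_k\|\theta_k-\bar\theta_k\|.$$
Since $Q_k=F_{\lambda_k}\bar Q_k-u_k$, this is (6). ∎

### C.3 Proof of Lemma 4

Until the last sentence, the constants $C_{\rm a}$ in this proof do not depend on $\beta$.

*The index.* Let $V=\max_{k\le N}k\|\bar Q_k-Q^{\lambda_k}\|_\infty$. The increment of $\lambda_k$ differs from $\eta_kg(\lambda_k)$ by at most $2\eta_kV/k$. Since $\eta c=2$ and $\eta_kL\le1$, Lemma 1 gives
$$|\lambda_{k+1}-\lambda^*|\le(1-2/k)|\lambda_k-\lambda^*|+2\eta V/k^2.$$
By Lemma 6,
$$[\lambda-\lambda^*]\le k_0\mathcal E_{k_0}+2\eta V,\qquad k^2|\lambda_{k+1}-\lambda_k|\le C_{\rm a}(k_0\mathcal E_{k_0}+V).\tag{9}$$

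*Removing $\Xi$.* Let $\Xi^*=\max_{k\le N}\|\Xi_k\|_\infty$ and $q_k=\bar Q_k-\beta_k\Xi_k$. The map $F_\lambda-\mathrm{Id}$ is $3$-Lipschitz in the sup norm, and $\beta_k-\beta_{k+1}=\beta_k/(k+1)$. Hence
$$q_{k+1}=q_k+\beta_k(F_{\lambda_k}q_k-q_k+\tilde w_k),\qquad[\tilde w]_\infty\le[w]_\infty+4\beta\Xi^*.$$
Put
$$e_k=q_k-Q^{\lambda_k},\qquad\Omega=[\tilde w]_\infty+\beta^{-1}\max_{k<N}k^2|\lambda_{k+1}-\lambda_k|.$$
Then $\|\tilde w_k\|_\infty\le\Omega/k$ and $|\lambda_{k+1}-\lambda_k|\le\beta_k\Omega/k$.

*The span.* We use the following theorem of [20]. If $\mathcal T$ is a nonexpansive self-map of a bounded convex subset $\mathcal C$ of a normed space, and $x_{j+1}=(1-\beta_j)x_j+\beta_j\mathcal Tx_j$, then
$$\|x_k-\mathcal Tx_k\|\le\frac{\operatorname{diam}\mathcal C}{\sqrt{\pi\sum_{j<k}\beta_j(1-\beta_j)}}.$$

Let $t=64L^2$ and require $\beta\ge2(t+1)$. Split time into windows $[i,i')$ with $\sum_{j=i}^{i'-1}\beta_j\in[t,t+1]$. Then $i'/i\le e^{(t+1)/\beta}\le2$.

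On one window, let $x_j$ be the iteration above for $\mathcal T_{\lambda_i}$, started at $x_i=q_i$. Work modulo constants, with the span as norm. The ball of radius $\operatorname{sp}(e_i)$ about $Q^{\lambda_i}$ is invariant. Since $\beta_j\le1/2$, Lemma 1 gives
$$\operatorname{sp}(x_{i'}-Q^{\lambda_i})\le\frac{2L\operatorname{sp}(e_i)}{\sqrt{\pi t/2}}\le\tfrac14\operatorname{sp}(e_i).$$
For $i\le k\le\min(i',N)$, we have $|\lambda_k-\lambda_i|\le(t+1)\Omega/i$. Nonexpansiveness and Lemma 1 give
$$\operatorname{sp}(q_k-x_k)\le(t+1)(t+3)\Omega/i,\qquad\operatorname{sp}(Q^{\lambda_k}-Q^{\lambda_i})\le L(t+1)\Omega/i .$$
Thus $k\operatorname{sp}(e_k)\le2i\operatorname{sp}(e_i)+C_{\rm a}\Omega$ within the window. If $i'\le N$, also $i'\operatorname{sp}(e_{i'})\le\frac12i\operatorname{sp}(e_i)+C_{\rm a}\Omega$. Iterating over windows,
$$[\operatorname{sp}(e)]\le2k_0\operatorname{sp}(e_{k_0})+C_{\rm a}\Omega .$$

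*The mean.* By (7), $F_{\lambda_k}q_k-q_k=P^\pi e_k-I(e_k)\mathbf 1-e_k$ for some $\pi$. Also $|I(P^\pi e_k)-I(e_k)|\le\operatorname{sp}(e_k)$. Therefore
$$|I(e_{k+1})|\le(1-\beta_k)|I(e_k)|+\beta_k(\operatorname{sp}(e_k)+2\Omega/k).$$
Lemma 6 and the inequality $\|e\|_\infty\le\operatorname{sp}(e)+|I(e)|$ give $[e]_\infty\le C_{\rm a}(k_0\|e_{k_0}\|_\infty+\Omega)$.

*Conclusion.* Since $V\le[e]_\infty+\beta\Xi^*$, (9) yields
$$V\le C_{\rm a}\big(k_0\mathcal E_{k_0}+[w]_\infty+\beta\Xi^*+V/\beta\big).$$
Choose $\beta\ge2C_{\rm a}$ to absorb the last term, and apply (9) and Lemma 1. ∎

### C.4 Proof of Lemma 5

Let $q_k=\hat Q_k-JU_k$, so that $Q_k=q_k+JU_k+o_k$. By (5),
$$q_{k+1}=q_k+\alpha_k(KD_ku_k+JU_k+o_k).$$
Write $\|e\|_*=\|K^{-1/2}e\|$. This norm is equivalent to the Euclidean norm up to factors of type $C$. Note that $\mathcal E_{k_0}\le C$. Since $Q^*(s,1)=Q^*(s,0)$, we also have $k|\lambda_{k+1}-\lambda_k|\le2\eta\mathcal E_k$.

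*Target version.* Let $e_k=q_k-Y_k$. Then $u_k=-e_k-JU_k+o_k$, and (6) gives $k\|Y_{k+1}-Y_k\|\le C\mathcal E_k+\|o_k\|$. The eigenvalues of $K^{1/2}D_kK^{1/2}$ lie in $[\gamma,G^2]$, where $\gamma=\nu/(8\tau)$. So $\mathrm{Id}-\alpha_kKD_k$ contracts $\|\cdot\|_*$ by the factor $1-\gamma\alpha_k$.

*Plain version.* Let $e_k=q_k-Q^{\lambda_k}$. Then $u_k$ differs from $F_{\lambda_k}q_k-q_k$ by at most $C\|U_k\|+\|o_k\|$, and $k\|Q^{\lambda_{k+1}}-Q^{\lambda_k}\|\le C\mathcal E_k$. By (M), with $\gamma=\mu_1\nu/2$,
$$\|e_k+\alpha_kKD(F_{\lambda_k}q_k-q_k)\|_*^2\le(1-2\alpha_k\mu_1\nu+C\alpha_k^2)\|e_k\|_*^2\le(1-\gamma\alpha_k)^2\|e_k\|_*^2 .$$

*Both versions.* We have shown that
$$\|e_{k+1}\|_*\le(1-\gamma\alpha_k)\|e_k\|_*+\alpha_k\big(C\|U_k\|+C\mathcal E_k/\alpha+\|o_k\|\big).$$
For $\gamma\alpha\ge2$, Lemma 6 gives
$$[e]\le C\big(k_0+[U]+[\mathcal E]/\alpha\big)+C'\mathcal R.\tag{10}$$

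A bound of the same form holds for $[\mathcal E]$. In the target version, (10) bounds $[u]$. We then apply Lemma 4 to (6) with $\Xi=0$, and use $Q_k=Y_k-u_k$. In the plain version, (10) bounds $V$, and we apply (9), which uses only the index update. Thus
$$[\mathcal E]\le C(k_0+[U])+(C/\alpha+C'\rho)[\mathcal E]+C'\rho[U]+C'N^{1/4}.$$
Take $\alpha\ge4C$, $\rho\le1/(4C')$ and $k_0^{1/4}\ge C'$, and rearrange. ∎

## Appendix D. Proof of Theorem 1

Take $\beta$ from Lemma 4 and $B=4C_0$. From now on $B$ is of type $C$. The remaining parameters are chosen in the order $\alpha,R,\rho,k_0,m_0$. Each requirement involves only earlier parameters, and for $H=1$ each is polynomial in the quantities listed in the theorem.

**Part (a).** Let $\mathcal G$ be the part of $\mathcal G_0$ on which $[U]\le k_0^{1/4}N^{3/4}$ for every horizon $N\ge k_0$. By Lemma 8, this condition fails with probability at most $\sum_{N\ge k_0}4\alpha e^{-\sqrt N/C'}$. This is at most $\delta/3$ for large $k_0$, so $\Pr(\mathcal G)\ge1-\delta$.

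Suppose $T<\infty$ on $\mathcal G$, and take $N=T$. Then $\|U_T\|\le(k_0/T)^{1/4}$, and Lemma 5 gives $\mathcal E_T\le3C_0(k_0/T)^{1/4}$. This contradicts the definition of $T$. So $T=\infty$ on $\mathcal G$, and Lemmas 5 and 8 give, for every $N$,
$$\big\|[\mathcal E]+[U]\big\|_{p,\mathcal G}\le C\Big(k_0+\sqrt{\alpha N(p+\log\alpha)}\Big).\tag{11}$$
In particular, $\big\|\mathcal E_k+\|U_k\|\big\|_{p,\mathcal G}=\mathcal O(\sqrt{p/k})$.

On $\mathcal G$, (8) shows that $\vartheta_k$ converges, while $U_k\to0$ and $\mathcal E_k\to0$. Hence $\theta_k\to\theta^*$ with $f(\theta^*)=Q^*$, and
$$\|\theta_k-\theta^*\|\le\|U_k\|+C_1\alpha\sum_{j\ge k}\frac{\mathcal E_j+\|U_j\|}{j}.$$
Minkowski's inequality completes the proof of (a).

**Part (b).** Put $\hat e_k=\hat Q_k-Q^*$. By (5) with $D_k=D$,
$$-u_k=(KD)^{-1}\Big(J\zeta_k-\frac{(k+1)\hat e_{k+1}-k\hat e_k}{\alpha}+\frac{\hat e_{k+1}}\alpha\Big)+o_k .$$
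So (6) has the form required by Lemma 4, with
$$\Xi_k=\mathcal M_k-\frac{k(KD)^{-1}\hat e_k}{\alpha},\qquad w_k=\frac{(KD)^{-1}\hat e_{k+1}}\alpha+o_k,\qquad\mathcal M_k=\sum_{j=k_0}^{k-1}(KD)^{-1}J\zeta_j .$$
Consequently, on $\mathcal G$,
$$N\big(\|\bar Q_N-Q^*\|_\infty+|\lambda_N-\lambda^*|\big)\le C_{\rm a}\max_{k\le N}\|\mathcal M_k\|_\infty+Ck_0+C[\mathcal E]/\alpha+C'\mathcal R.\tag{12}$$
The constant in (11) does not depend on $\alpha$. Choose $\alpha$ large, then $\rho$ small, then $k_0$ large. The last two terms of (12) then have $\|\cdot\|_{p,\mathcal G}$-norm at most $Ck_0+3\sqrt{pN}$, for all $p\geq2$.

It remains to bound $\mathcal M$. Define $\xi_j^*$ as $\xi_j$, with $Q^*$ in place of $\bar Q_j$. Since $JJ^\top=K$, the increment of $\mathcal M$ is
$$\mathbb 1\{j<T\}\,D^{-1}\Big(\xi_j^*\iota_{Z_j}+(\xi_j-\xi_j^*)\iota_{Z_j}+\xi_jK^{-1}J(J_j-J)^\top\iota_{Z_j}\Big).$$
Each of the three terms is a martingale difference. The second has norm at most $C(k_0/j)^{1/4}$, and the third at most $C\rho$. By (13) in Appendix E, their maximal partial sums have total $L^p$ norm at most
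$$C\sqrt p\,(k_0N)^{1/4}+C\rho\sqrt{pN}\le2\sqrt{pN}+C\sqrt{pk_0},$$
provided $\rho\le1/C$.

For the first term, fix a coordinate $z$ and take $\rho\le\mu_{\min}$. The blocks meeting $[k_0,N)$ have total length at most $2N$. So on $\mathcal G$, the pair $z$ is visited at most $4\mu_zN$ times before $N$. Discard the increments at any further visits. This truncation is predictable and changes nothing on $\mathcal G$.

Each retained increment is at most $\operatorname{sp}(Q^*)/\mu_z$ in absolute value. The squares of these bounds sum to at most $4N\operatorname{sp}(Q^*)^2/\mu_z$. The scalar form of (13) and a union bound over $z$ bound the contribution of the first term by
$$C_{\rm a}\sqrt{N(p+\log n)/\mu_{\min}}.$$
Substituting into (12), dividing by $N$ and squaring proves (b). ∎

## Appendix E. Auxiliary Lemmas

We use [22, Theorem 3.5]: if $d_j$ are martingale differences in a Euclidean space, with deterministic bounds $\|d_j\|\le c_j$ and $\sum_jc_j^2\le v$, then
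$$\Pr\Big(\max_k\Big\|\sum_{j\le k}d_j\Big\|\ge t\Big)\le2e^{-t^2/(2v)}.\tag{13}$$
For scalar martingales, the same bound holds with predictable $c_j$, by the usual exponential supermartingale. By integration, the maximum of $\ell$ variables with this tail has $L^p$ norm $\mathcal O(\sqrt{v(p+\log\ell)})$.

**Lemma 6.** *Let $2\le\gamma\le k_0$. If nonnegative sequences satisfy $a_{k+1}\le(1-\gamma/k)a_k+b_k/k$ for $k_0\le k<N$, then $[a]\le k_0a_{k_0}+2[b]/\gamma$.*

*Proof.* Call the right side $A$, so that $(\gamma-1)A\ge[b]$. If $a_k\le A/k$, then
$$a_{k+1}\le\frac Ak-\frac{\gamma A-[b]}{k^2}\le\frac Ak-\frac A{k^2}\le\frac A{k+1}.$$
The claim follows by induction. ∎

**Lemma 7.** *Partition $[k_0,\infty)$ into consecutive blocks, where a block starting at $i$ has length $\lceil i^{1/4}\rceil$. Suppose $k_0$ exceeds a suitable polynomial in $\tau$, $1/\rho$ and $\log(n/\delta)$. Then, with probability at least $1-\delta/3$, every pair $z$ has frequency at least $1/(8\tau)$ in every block. Under a fixed policy, these frequencies are also within $\rho$ of $\mu_z$.*

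*Proof.* A block of length $\ell\ge2\tau$ contains, after its first point, at least $\ell/(2\tau)$ disjoint intervals of length $\tau$. Each contains a visit to $z$ with conditional probability at least $1/2$. By the Azuma–Hoeffding inequality, at least a quarter of them do, except with probability $e^{-\ell/(16\tau)}$.

Under a fixed policy, let $\mathsf P$ be the transition matrix of $Z_k$. Let $h(z')$ be $-\mu_z$ times the mean hitting time of $z$ from $z'$, with $h(z)=0$. Then $-2\tau\le h\le0$, and Kac's formula gives $h-\mathsf Ph=\iota_z-\mu_z\mathbf 1$. So the centered visit count in a block is a martingale with increments at most $2\tau$, plus a boundary term at most $2\tau$. For $\ell\ge4\tau/\rho$, its absolute value exceeds $\rho\ell$ with probability at most $2e^{-\rho^2\ell/(32\tau^2)}$.

Sum these probabilities over pairs and blocks. ∎

**Lemma 8.** *For every deterministic horizon $N\ge k_0$ and every $t>0$,*
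$$\Pr([U]>t)\le4\alpha\exp\Big(-\frac{t^2}{CB^2\alpha N}\Big).$$
*Hence the $L^p$ norm of $[U]$ is at most $CB\sqrt{\alpha N(p+\log\alpha)}$.*

*Proof.* Let $\tilde U_k=(k-1)U_k$. Then
$$\tilde U_{k+1}=\Big(1-\frac{\alpha-1}{k-1}\Big)\tilde U_k+\alpha\zeta_k .$$
So $\tilde U_k=\alpha\sum_{j<k}\omega_{j,k}\zeta_j$, with deterministic weights $\omega_{j,k}\in[0,1]$ that increase in $j$. For $k\le N$, each factor in the recursion is at most $1-\alpha/(2N)$. Hence $\sum_j\omega_{j,k}^2\le2N/\alpha$.

Split $\{k_0,\dots,N\}$ into at most $\alpha$ intervals, each with at most $2N/\alpha$ points. For $k$ in the interval starting at $i$, summation by parts gives
$$\|\tilde U_k\|\le\|\tilde U_i\|+2\alpha\max_l\Big\|\sum_{j=i}^{l}\zeta_j\Big\|,$$
where $l$ ranges over that interval. By (13) and $\|\zeta_j\|\le CB$, both terms on the right have tails at most $2\exp(-t^2/(CB^2\alpha N))$. Take a union bound over the intervals, and use $k\|U_k\|\le2\|\tilde U_k\|$. ∎
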